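# When Do Unary Annotations Suffice for Relational Properties?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The verification condition generator of Blatter, Kosmatov, Prevosto and Le Gall proves a relational property of $n$ programs from annotations that each describe a single execution. We ask for which specifications this restriction costs nothing: all call-free programs that satisfy the specification, in the sense of partial correctness, should be provable after a finite case split, with arbitrary predicates as annotations. We answer this question for specifications written in quantifier-free linear arithmetic over finitely many memory reads, including dereferences. The method fails exactly when the precondition and the postcondition contain a pair of Ramsey patterns from an explicit list, which is finite for each $n$. For two independent programs, the list is built from the relations $=$, $\le$, $\ge$ and $\ne$. Deciding whether the method is complete for such a specification is $\Pi_2^p$-complete, and coNP-complete for each fixed $n\ge2$. The same criterion tells when finitely many ordinary Hoare triples always suffice.

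## 1 Introduction

A *relational property* constrains several executions at once [4]. Non-interference, monotonicity and program equivalence are typical examples. Blatter, Kosmatov, Prevosto and Le Gall [6] verify such properties by nesting calls to an ordinary verification condition generator (VCGen), one for each execution, and they prove this method sound in Coq. Its loop invariants are *unary*: each describes one state of one execution.

*Motivation.* Soundness does not say what the method can prove. When a proof attempt fails, the user can look for better invariants, or split the precondition into cases and annotate each case differently. One would like to know from the specification alone whether a proof of this kind exists for every correct program.

**Example 1 (Motivating Example).** The command

$$x_1:=0;\ \textbf{while}\ x_0>0\ \textbf{do}\ \{x_0:=x_0-1;\ x_1:=x_1+1\}$$

is monotone: two runs with $\sigma_1(0)\le\sigma_2(0)$ end with $\sigma'_1(1)\le\sigma'_2(1)$. After the loop, the VCGen knows only that each run satisfies its own invariant and has left the loop. A case that allows the results $(v,v)$ and $(v',v')$, with $v<v'$, therefore also allows $(v',v)$. So no finite case split proves monotonicity.

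Now replace the postcondition by $\sigma'_1(1)\ge\sigma'_2(1)$. The specification looks just as relational. Yet all call-free programs that satisfy it can be proved with finitely many cases (Example 3). □

*Approach.* A case split amounts to covering the possible results by finitely many Cartesian products contained in the postcondition. For a given program, the absence of such a cover is a statement about infinite chromatic number, and it need not have a simple witness. We show that a simple witness appears once we are free to replace the program by another one with the same specification. Ultrafilters extract this witness. Hypergraphs of large girth and chromatic number turn it back into a program.

*Contributions.* For any number $n\ge2$ of executions, and any prescription of which executions run the same program, we give:

- a finite list of *obstructions* whose absence guarantees completeness of the VCGen, with finite case splits, on call-free programs (Theorem 1);
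- the converse for quantifier-free linear specifications, which yields an exact characterization (Theorem 3);
- the complexity of deciding completeness for these specifications (Theorem 4).

Throughout, correctness is partial and annotations are arbitrary predicates. The proofs have not been mechanized.

*Outline.* Section 2 recalls the language and the VCGen. Section 3 relates proofs to covers, and Section 4 defines obstructions. Sections 5 and 6 prove the two directions of the characterization. Section 7 treats linear specifications. Related work and conclusions follow in Sections 8 and 9.

## 2 Programs, Specifications and Verification Conditions

### 2.1 The Language $\mathcal L$

We use the language $\mathcal L$ of [6]. A *state* is a function $\sigma:\mathbb N\to\mathbb N$, and $\Sigma$ is the set of states. Location $x_i$ has value $\sigma(i)$, and $*x_i$ has value $\sigma(\sigma(i))$. Commands are built from **skip**, direct and indirect assignments, assertions, sequences, conditionals, loops and procedure calls. A procedure environment is an arbitrary map from procedure names to commands. We take the set of names to be infinite.

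In a given environment, each command denotes a partial function on $\Sigma$. Loop invariants and asserted predicates are *annotations* and do not affect execution. We identify predicates with sets and allow any set of states as an annotation. We write $[n]$ for $\{1,\dots,n\}$.

### 2.2 Specifications

**Definition 1 (Specification and Instance).** A *specification* $(P,Q,\approx)$ consists of sets $P,Q\subseteq\Sigma^n$, with $n\ge2$, and an equivalence relation $\approx$ on $[n]$. Consider commands $c_1,\dots,c_n$ in some environment, with $c_i=c_j$ whenever $i\approx j$. Let $f_i$ be the function denoted by $c_i$, and put

$$D_i=\operatorname{dom}f_i,\qquad D=\prod_i D_i,\qquad f(\sigma_1,\dots,\sigma_n)=(f_1(\sigma_1),\dots,f_n(\sigma_n)).$$

The commands form an *instance* of the specification if $f(P\cap D)\subseteq Q$.

This is relational correctness as defined in [6]. When $\approx$ is equality, the commands are *independent*. When $\approx$ has one class, the specification is a property of a single program. We write $\overline Q$ for the complement of $Q$.

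A *window* is a list $e_1,\dots,e_d$, where $e_k$ is an affine function of $v_1,\dots,v_{k-1}$ with natural coefficients. The *view* of $\sigma$ is the vector $v\in\mathbb N^d$ defined by $v_k=\sigma(e_k(v))$. For instance, $e_1=1$ and $e_2=v_1$ read $x_1$ and $*x_1$. The set of views is

$$V=\{v\in\mathbb N^d : e_k(v)=e_l(v)\Rightarrow v_k=v_l\text{ for all }k,l\}.$$

A state has view $v\in V$ exactly when it holds $v_k$ at address $e_k(v)$ for every $k$.

**Definition 2 (Finitary and Linear Specifications).** A specification is *finitary* if, for some window, membership in $P$ and in $Q$ depends only on the views of the states. We then also regard $P$ and $Q$ as subsets of $V^n$. The specification is *linear* if these subsets are given by Boolean combinations of linear inequalities and congruences with integer coefficients.

The specification of the two pointer-swapping programs in [6] is linear.

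### 2.3 The Verification Condition Generator

For an annotated call-free command $c$, define a set $N(c,\sigma)$ of states as follows.

- For **skip** and assignments, it consists of the resulting state.
- $N(\textbf{assert}(A),\sigma)=\{\sigma\}\cap A$.
- $N(c_0;c_1,\sigma)=\bigcup_{\tau\in N(c_0,\sigma)}N(c_1,\tau)$.
- For a conditional, it is the set for the branch taken.
- For a loop with invariant $I$, it is empty if $\sigma\notin I$. Otherwise it consists of all states of $I$ that falsify the guard.

By structural induction, the main condition $\mathcal T_c$ of [6], for a postcondition $F$, says that $N(c,\sigma)\subseteq F$. The relational condition $\mathcal T_r$ nests $n$ such conditions, so it says that $\prod_iN(c_i,\sigma_i)\subseteq Q$.

The auxiliary condition $\mathcal T_a(c,\sigma)$ is true for **skip** and assignments. In the other cases it requires the following.

- For $\textbf{assert}(A)$: that $\sigma\in A$.
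- For $c_0;c_1$: that $\mathcal T_a(c_0,\sigma)$ holds, and $\mathcal T_a(c_1,\tau)$ for all $\tau\in N(c_0,\sigma)$.
- For a conditional: the condition of the branch taken.
- For a loop with invariant $I$ and body $c'$: that $\sigma\in I$, and that $\mathcal T_a(c',\tau)$ and $N(c',\tau)\subseteq I$ hold for all $\tau\in I$ satisfying the guard.

The soundness theorem [6, Th. 2], applied to the precondition $\{\sigma\}$ and the postcondition $N(c,\sigma)$, gives:

$$\text{if }\mathcal T_a(c,\sigma)\text{ holds and }c\text{ terminates from }\sigma\text{ in }\tau,\text{ then }\tau\in N(c,\sigma).\tag{1}$$

*Remark 1.* We apply the VCGen only to call-free commands because the contracts of [6] are incomplete for a reason unrelated to relational reasoning. If $y$ has body **skip**, no contract proves $\{x_0=0\}\ \textbf{call}(y);\,x_0:=x_0+1;\,\textbf{call}(y)\ \{x_0=1\}$. The first call forces the contract's postcondition to contain a state with $x_0=0$, and the VCGen allows that state after the second call.

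## 3 Unary Proofs and Box Covers

A *box* is a product $Y=Y_1\times\dots\times Y_n$. Its sides $Y_i$ may be empty.

**Definition 3 (Proofs and Covers).** Fix an instance.

- A *VCGen proof* of a call-free instance is a finite family of cases $P^m\subseteq\Sigma^n$ covering $P$. Each case comes with annotations of $c_1,\dots,c_n$ such that every tuple in $P^m$ satisfies $\bigwedge_i\mathcal T_a(c_i,\sigma_i)$ and $\prod_iN(c_i,\sigma_i)\subseteq Q$.
- A *unary proof* is a finite family of pairs of boxes $(X^m,Y^m)$ such that $P\subseteq\bigcup_mX^m$, every $Y^m$ is contained in $Q$, and all Hoare triples $\{X_i^m\}\,c_i\,\{Y_i^m\}$ are valid.
- The instance is *coverable* if $f(P\cap D)$ is covered by finitely many boxes contained in $Q$.

A VCGen proof thus consists of finitely many applications of [6, Th. 3]. A unary proof does not depend on any particular VCGen.

**Lemma 1.**

(a) *An instance has a unary proof if and only if it is coverable.*

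(b) *A coverable call-free instance has a VCGen proof.*

(c) *If a call-free instance has a VCGen proof and each command ends with a loop, then the instance is coverable.*

*Proof.* Let $\mathrm{wlp}(c,F)$ be the set of states from which $c$ diverges or ends in $F$.

(a) The boxes $Y^m$ of a unary proof cover $f(P\cap D)$. Conversely, take a cover $(Y^m)$. For each $i$, add to it the box whose $i$-th side is empty and whose other sides are $\Sigma$. Put $X^m_i=\mathrm{wlp}(c_i,Y^m_i)$. The original boxes account for $P\cap D$ and the added ones for $P\setminus D$, so the $X^m$ cover $P$.

(b) We use the standard annotation of Cook's completeness proof [8]. To annotate $c$ for a set $F$, replace all asserted predicates by *True* and proceed recursively.

- In $c_0;c_1$, annotate $c_1$ for $F$ and $c_0$ for $\mathrm{wlp}(c_1,F)$.
- In a conditional, annotate both branches for $F$.
- Give a loop $c$ the invariant $I=\mathrm{wlp}(c,F)$, and annotate its body $c'$ for $I$.

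A state of $I$ lies in $\mathrm{wlp}(c',I)$ if it satisfies the guard, and in $F$ otherwise. Structural induction therefore gives $\mathcal T_a(c,\sigma)$ and $N(c,\sigma)\subseteq F$ for all $\sigma\in\mathrm{wlp}(c,F)$. Take the boxes $X^m$ of (a) as cases, and in case $m$ annotate $c_i$ for $Y_i^m$.

(c) In case $m$, let $Y_i^m$ be the set of states that satisfy the invariant of the final loop of $c_i$ and falsify its guard. Every $N(c_i,\sigma_i)$ is either empty or equal to $Y^m_i$. For a tuple in $P^m\cap D$, it contains $f_i(\sigma_i)$ by (1). Hence the image of the tuple lies in $Y^m$, and $Y^m\subseteq Q$. □

## 4 Patterns and Obstructions

An *array* $a$ has an entry $a(t,j)$, a state or a view, for each row $t\in\mathbb N$ and column $j\in[n]$. A *selection* is a pair $(\mathbf t,\mathbf j)\in\mathbb N^n\times[n]^n$ with $j_i\approx i$ for all $i$. It picks the tuple

$$a[\mathbf t,\mathbf j]=(a(t_1,j_1),\dots,a(t_n,j_n)).$$

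Two selections have the same *shape* if their column vectors are equal and their row vectors have the same order type, ties included. We represent a shape by its unique selection whose set of rows is $[m]$ for some $m$. There are finitely many shapes.

A shape is *straight* if its column vector is $\mathbf{id}=(1,\dots,n)$. For independent commands, all shapes are straight. The straight shape with $t_1=\dots=t_n$ is denoted by $\delta$. It picks a row.

**Definition 4 (Pattern).** An array $a$ *exhibits* a set $S$ of shapes in an $n$-ary relation $W$ if, for every selection, $a[\mathbf t,\mathbf j]\in W$ holds exactly when the shape of $(\mathbf t,\mathbf j)$ is in $S$. We then call $S$ a *pattern* of $W$.

Passing to an infinite subsequence of rows preserves the pattern exhibited.

Let $\alpha=(\mathbf t,\mathbf j)$ and $\beta=(\mathbf u,\mathbf j)$ be shapes with the same column vector. The bipartite multigraph $G(\alpha,\beta)$ has the values in $\mathbf t$ as left vertices and the values in $\mathbf u$ as right vertices. Each distinct triple $(t_i,u_i,j_i)$ is one edge, which joins $t_i$ to $u_i$. Two parallel edges count as a cycle.

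**Definition 5 (Obstruction).** An *obstruction* is a pattern $S$ of $P$ together with a pattern $T$ of $\overline Q$, such that the pair $(S,T)$ is of one of two kinds.

- *Parallel:* $S$ and $T$ are disjoint, and each contains a straight shape.
- *Crossed:* $\delta\in S\cap T$, and $G(\alpha,\beta)$ has a cycle whenever $\alpha\in S$ and $\beta\in T$ have the same column vector.

The list of parallel and crossed pairs is finite and depends only on $n$ and $\approx$. The precondition and the postcondition are examined separately, and no program is mentioned.

**Example 2.** Consider the array whose states in row $t$ hold $t$ at every address. For the monotonicity specification of Example 1, it exhibits in $P$ the shapes with $t_1\le t_2$, and in $\overline Q$ those with $t_1>t_2$. This obstruction is parallel.

Now take two independent commands, with precondition $\sigma_1(0)=\sigma_2(0)$ and postcondition $\sigma_1(0)\ne\sigma_2(0)$. The same array exhibits $\{\delta\}$ in both $P$ and $\overline Q$. Since $G(\delta,\delta)$ consists of two parallel edges, this obstruction is crossed. □

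## 5 Completeness in the Absence of Obstructions

Fix an instance that is not coverable, and put $R=\{\sigma\in D: f(\sigma)\notin Q\}$. In this section $\sigma$ and $\tau$ range over $n$-tuples of states. The sets $P$ and $R$ are disjoint.

The *image* of an ultrafilter under a map consists of the sets whose preimages belong to the ultrafilter. The $j$-th *marginal* of an ultrafilter on $D$ is its image under the projection to $D_j$.

**Lemma 2 (Common Marginals).** *There are ultrafilters $\mu,\nu$ on $D$ with $P\cap D\in\mu$ and $R\in\nu$ that have the same $j$-th marginal for every $j$.*

*Proof.* Let $\mathcal A$ be a choice of a finite partition of each $D_j$. Call a product of parts a *cell*. Let $Z_{\mathcal A}$ be the set of pairs $(\sigma,\tau)\in(P\cap D)\times R$ whose two members lie in the same cell.

If $Z_{\mathcal A}$ were empty, the images under $f$ of the cells meeting $P$ would be boxes contained in $Q$ and covering $f(P\cap D)$. So every $Z_{\mathcal A}$ is nonempty. By taking common refinements, these sets have the finite intersection property. Extend them to an ultrafilter on $D\times D$, and let $\mu,\nu$ be its images under the two projections.

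For $A\subseteq D_j$, choose $\mathcal A$ so that $A$ is a union of parts. On $Z_{\mathcal A}$ we have $\sigma_j\in A\Leftrightarrow\tau_j\in A$. Hence $A$ belongs to both $j$-th marginals or to neither. □

For an ultrafilter $\lambda$ on $D$, write $\forall^\lambda\sigma.\,\Phi(\sigma)$ for $\{\sigma:\Phi(\sigma)\}\in\lambda$. Given $W\subseteq\Sigma^n$, let $\mathrm{pat}_\lambda(W)$ be the set of shapes $(\mathbf t,\mathbf j)$, with rows $[m]$, such that

$$\forall^\lambda\sigma^1\cdots\forall^\lambda\sigma^m.\ \ (\sigma^{t_1}_{j_1},\dots,\sigma^{t_n}_{j_n})\in W.\tag{2}$$

The displayed tuple lies in $D$, because $f_{j_i}=f_i$. Note that $\delta\in\mathrm{pat}_\lambda(W)$ if and only if $W\cap D\in\lambda$.

**Lemma 3 (Limit Patterns).** *For every ultrafilter $\lambda$ on $D$, the set $\mathrm{pat}_\lambda(P)$ is a pattern of $P$, and $\mathrm{pat}_\lambda(R)$ is a pattern of $\overline Q$. These two sets are disjoint.*

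*Proof.* For a shape with $m$ rows and $W\in\{P,R\}$, let $\Phi_k(\sigma^1,\dots,\sigma^k)$ be formula (2) without its first $k$ quantifiers. We choose rows $a^0,a^1,\ldots\in D$ in turn, maintaining

$$\Phi_k(a^{s_1},\dots,a^{s_k})\Leftrightarrow\Phi_0$$

for all shapes, both sets $W$, all $k\le m$, and all $s_1<\dots<s_k$ among the rows chosen so far.

A new row must meet finitely many conditions of this form. Each of them defines a set in $\lambda$, by the condition for $k-1$ and because $\forall^\lambda$ commutes with negation. So the new row can be chosen.

Taking $k=m$ shows that the array $a$ exhibits $\mathrm{pat}_\lambda(P)$ in $P$ and $\mathrm{pat}_\lambda(R)$ in $R$. These patterns are disjoint because $P$ and $R$ are. The array $b(t,j)=f_j(a(t,j))$ satisfies $b[\mathbf t,\mathbf j]=f(a[\mathbf t,\mathbf j])$, so it exhibits $\mathrm{pat}_\lambda(R)$ in $\overline Q$. □

The next lemma is the reason why cycles appear in Definition 5.

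**Lemma 4 (Amalgamation along a Forest).** *Let $\mu,\nu$ be as in Lemma 2. Suppose that $\alpha=(\mathbf t,\mathbf j)\in\mathrm{pat}_\mu(P)$, that $\beta=(\mathbf u,\mathbf j)\in\mathrm{pat}_\nu(R)$, and that $G(\alpha,\beta)$ is a forest. Then some ultrafilter $\lambda$ on $D$ satisfies $(\mathbf t,\mathbf{id})\in\mathrm{pat}_\lambda(P)$ and $(\mathbf u,\mathbf{id})\in\mathrm{pat}_\lambda(R)$.*

*Proof.* Write $j(e)$ for the third component of an edge $e$, and $E(v)$ for the set of edges at a vertex $v$. Let $\kappa_v$ be the ultrafilter on $\prod_{e\in E(v)}D_{j(e)}$ obtained as the image under $\sigma\mapsto(\sigma_{j(e)})_{e\in E(v)}$ of $\mu$ if $v$ is a left vertex, and of $\nu$ if $v$ is a right vertex. By Lemma 2, the ultrafilters at the two ends of an edge $e$ have the same marginal on $e$.

We build an ultrafilter $\kappa$ on $\prod_eD_{j(e)}$ that projects to every $\kappa_v$. Order the vertices so that each has at most one earlier neighbor. Suppose that $\kappa'$ is defined on the edges incident to the vertices before $v$, and projects to the ultrafilters of those vertices. At most one of these edges lies in $E(v)$.

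Take $M\in\kappa'$ and $M'\in\kappa_v$. If there is a shared edge, the projections of $M$ and $M'$ to that edge both belong to the common marginal, so they intersect. Hence, with or without a shared edge, some tuple on the union of the two edge sets restricts to a member of $M$ and to a member of $M'$. As $M$ and $M'$ vary, the sets of such tuples form a filter base. Any ultrafilter extending it projects to $\kappa'$ and to $\kappa_v$. Repeating this step gives $\kappa$.

Let $e_i$ be the edge $(t_i,u_i,j_i)$, and let $\lambda$ be the image of $\kappa$ under $y\mapsto(y_{e_1},\dots,y_{e_n})$. For each left vertex $k$, the image of $\lambda$ under $\sigma\mapsto(\sigma_i)_{i:\,t_i=k}$ equals the image of $\mu$ under $\sigma\mapsto(\sigma_{j_i})_{i:\,t_i=k}$. The $k$-th quantifier in (2) acts only through this image. So $\alpha\in\mathrm{pat}_\mu(P)$ gives $(\mathbf t,\mathbf{id})\in\mathrm{pat}_\lambda(P)$. The same argument at the right vertices gives $(\mathbf u,\mathbf{id})\in\mathrm{pat}_\lambda(R)$. □

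**Theorem 1 (Completeness).** *If a specification has no obstruction, then every instance has a unary proof, and every call-free instance has a VCGen proof.*

*Proof.* By Lemma 1, it suffices to derive an obstruction from an instance that is not coverable. Take $\mu,\nu$ from Lemma 2. By Lemma 3, $S=\mathrm{pat}_\mu(P)$ is a pattern of $P$ and $T=\mathrm{pat}_\nu(R)$ is a pattern of $\overline Q$. Both contain $\delta$.

If $(S,T)$ is crossed, we are done. Otherwise $G(\alpha,\beta)$ is a forest for some $\alpha\in S$ and $\beta\in T$. Lemma 4 then gives $\lambda$ such that $\mathrm{pat}_\lambda(P)$ and $\mathrm{pat}_\lambda(R)$ each contain a straight shape. By Lemma 3, they form a parallel obstruction. □

## 6 Incompleteness in the Presence of Obstructions

We use the following theorem of Erdős and Hajnal [10]. *For all $n\ge2$ and all $k,l$, there is a finite $n$-uniform hypergraph whose incidence graph has no cycle of length at most $l$, and in which every $k$-coloring of the vertices has a monochromatic edge.*

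We first turn an obstruction into an input–output table, which sends the entry $a(t,j)$ to the entry $b(g(t,j),j)$. Write $g(\mathbf t,\mathbf j)$ for $(g(t_1,j_1),\dots,g(t_n,j_n))$.

**Lemma 5 (Tables).** *Let $(S,T)$ be parallel or crossed. There is a computable function $g:\mathbb N\times[n]\to\mathbb N$ such that, whenever $a$ exhibits $S$ in $P$ and $b$ exhibits $T$ in $\overline Q$:*

(a) *$a[\mathbf t,\mathbf j]\in P$ implies $b[g(\mathbf t,\mathbf j),\mathbf j]\in Q$, for every selection;*

(b) *the set $Z=\{b[g(\mathbf t,\mathbf{id}),\mathbf{id}] : a[\mathbf t,\mathbf{id}]\in P\}$ is not covered by finitely many boxes contained in $Q$.*

*Proof.* For (b), suppose that boxes $Y^m\subseteq Q$ form such a cover. Color each $u\in\mathbb N$ by the set $\{(m,i): b(u,i)\in Y^m_i\}$. There are finitely many colors. If all components of $\mathbf u$ and $\mathbf u'$ have one and the same color, then $b[\mathbf u,\mathbf{id}]$ and $b[\mathbf u',\mathbf{id}]$ lie in the same boxes. It therefore suffices to find such vectors with $b[\mathbf u,\mathbf{id}]\in Z$ and $b[\mathbf u',\mathbf{id}]\notin Q$.

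*Parallel case.* Put $g(t,j)=t$. Then (a) holds because $S\cap T=\emptyset$. For (b), choose $\mathbf u$ and $\mathbf u'$ within an infinite color class, realizing a straight shape of $S$ and a straight shape of $T$ respectively.

*Crossed case.* For each $k$, find by exhaustive search an Erdős–Hajnal hypergraph with $l=n$. Let $H$ be the disjoint union of these hypergraphs, with its vertices and its edges computably numbered by $\mathbb N$. Let $g(t,j)$ be the $j$-th smallest vertex of edge $t$.

For (a), let $\alpha$ be the shape of $(\mathbf t,\mathbf j)$ and $\beta$ the shape of $(g(\mathbf t,\mathbf j),\mathbf j)$. Distinct triples $(t_i,g(t_i,j_i),j_i)$ give distinct incidences of $H$, because the vertices of an edge are distinct. So $G(\alpha,\beta)$ is isomorphic to a subgraph of the incidence graph with at most $n$ edges, and it is a forest. Hence $\alpha\in S$ implies $\beta\notin T$.

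For (b), take a monochromatic edge $t$ of $H$. Put $\mathbf u=(g(t,1),\dots,g(t,n))$ and $\mathbf u'=(u_1,\dots,u_1)$. Since $\delta\in S$, we have $b[\mathbf u,\mathbf{id}]\in Z$. Since $\delta\in T$, we have $b[\mathbf u',\mathbf{id}]\notin Q$. □

To implement the table in $\mathcal L$, we need working cells that no pointer read by the specification can reach.

**Theorem 2 (Incompleteness).** *Consider a finitary specification with an obstruction, exhibited by arrays of views $a$ and $b$.*

(a) *If $a$ and $b$ are computable, some call-free instance has neither a unary proof nor a VCGen proof.*

(b) *In general, some instance, possibly using infinitely many procedures, has no unary proof.*

*Proof.* Pass to a subsequence of rows on which each address sequence $t\mapsto e_k(a(t,j))$ and $t\mapsto e_k(b(t,j))$ is constant or strictly increasing. This preserves computability. Indeed, for each sequence in turn we can search either for the occurrences of a value that recurs forever, or for ever larger values.

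Let $C$ bound the constant addresses. For any $r$, after dropping the first $C+r+1$ rows, none of the addresses lies among $C+1,\dots,C+r$. We reserve these $r$ cells. Two of them hold a *tag* $(t,j)$.

(a) Take $g$ from Lemma 5. The command $c_i$ proceeds as follows.

1. It reads the tag $(t,j)$, and diverges unless $j\in[n]$ and $j\approx i$.
2. It computes $a(t,j)$, compares it with the current view by dereferencing the $d$ addresses, and diverges if they differ.
3. It computes $b(g(t,j),j)$ and writes this view by indirect assignments.
4. It executes **while** *false* **do skip**.

The language $\mathcal L$ includes counter programs, so these computations need only a fixed number $r$ of reserved cells. Dropping rows only adds a constant to the row index, so $r$ can be fixed before the rows are dropped. The command depends only on the $\approx$-class of $i$.

If all commands terminate on a tuple in $P$, then the tags form a selection with $a[\mathbf t,\mathbf j]\in P$. By Lemma 5(a), the output is in $Q$. So the commands form an instance.

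Every tag $(t,j)$ occurs in some state with view $a(t,j)$, since the reserved cells avoid its addresses. Hence the views of the tuples in $f(P\cap D)$ include $Z$. Taking views maps boxes contained in $Q$ to boxes contained in $Q$. By Lemma 5(b), the instance is not coverable, and Lemma 1 concludes the proof.

(b) Replace the computations by table lookup. For each $\approx$-class, use procedures $y_0,y_1,\dots$, and let the command be $\textbf{call}(y_0)$. Procedure $y_t$ calls $y_{t+1}$ unless the first tag cell holds $t$. If it does, $y_t$ performs steps 1–3, which now involve finitely many constants. The rest of the argument is unchanged. □

## 7 Linear Specifications

### 7.1 Characterization

For linear specifications, every pattern is exhibited by a computable array with a short description. The idea of searching along an arithmetic progression is used for binary cliques in [5].

Sizes refer to binary encoding. We use the following fact [15, Sec. 17.1]. *If a finite system of linear inequalities has an integer solution, it has one whose size is polynomial in the number of unknowns and the largest size of a single inequality.*

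Consider the atoms of the formulas defining $P$, $Q$ and $V^n$, and let $M$ be the product of their moduli. We regard a row as a vector in $\mathbb N^{nd}$. Let $z,w\in\mathbb N^{nd}$, with $w\equiv0\pmod M$. The *geometric array* of $(z,w)$ has $z+K^{t+1}w$ as its row $t$. Here $K\geq 2$ is the least integer exceeding $|\gamma|+\|\ell\|_1(\|z\|_\infty+\|w\|_\infty)$ for all atoms $\gamma+\ell\ge0$, where $\ell$ is the linear part of the atom.

**Lemma 6 (Geometric Arrays).** *In a geometric array, the truth value of each atom on a selection depends only on the shape, and can be computed in polynomial time from $z$, $w$ and the shape. Every pattern of $P$ or $\overline Q$ is exhibited by a geometric array with entries in $V$ and with $z,w$ of polynomial size.*

*Proof.* Fix a shape and an atom $\gamma+\ell\ge0$. On a selection of that shape with distinct rows $s_1<\dots<s_m$, the left-hand side has the form

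$$\gamma+L_1(\text{row }s_1)+\dots+L_m(\text{row }s_m),$$

where the linear forms $L_k$ depend only on the atom and the shape. We define the *predicted* truth value of the atom from $(z,w)$ as follows.

- If some $L_k(w)$ is nonzero, it is true exactly when the last nonzero one is positive.
- If all $L_k(w)$ are zero, it is true exactly when $\gamma+\sum_kL_k(z)\ge0$.

The predicted value of a congruence is its value when all rows are replaced by $z$.

In the geometric array, the last nonzero term $K^{s_k+1}L_k(w)$ has absolute value at least $K^{s_k+1}$. By the choice of $K$, the remaining terms sum to less than that in absolute value. All rows are congruent to $z$ modulo $M$. So every atom takes its predicted value, which proves the first claim.

Now let an array of views exhibit a pattern. Pass to a subsequence whose rows $a^t$ are congruent modulo $M$, and on which every coordinate and every form $L_k$ is constant or strictly monotone. Put $z=a^0$ and $w=a^1-a^0$. Coordinates cannot decrease forever, so $w\in\mathbb N^{nd}$.

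Each $L_k(a^t)$ is constantly $L_k(z)$ if $L_k(w)=0$. Otherwise it tends to infinity with the sign of $L_k(w)$. For any shape, choosing $s_1,\dots,s_m$ in turn, each large enough, makes all atoms take their predicted values. The geometric array of $(z,w)$ therefore exhibits the same pattern, and its entries lie in $V$.

Finally, the predicted values depend only on the residues of $z$, the signs of the $L_k(w)$, and the truth of the inequalities $\gamma+\sum_kL_k(z)\ge0$. Write $z=z_0+Mz'$ and $w=Mw'$, where $z_0$ is the vector of residues. Preserving these data is then a system of linear inequalities in $z',w'\ge0$, each of polynomial size. This system has an integer solution, and hence one of polynomial size. □

We can now state the main result.

**Theorem 3 (Characterization).** *For a linear specification, the following are equivalent.*

1. *There is no obstruction.*
2. *Every instance has a unary proof.*
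3. *Every call-free instance has a unary proof.*
4. *Every call-free instance has a VCGen proof.*

*The first two statements are equivalent for every finitary specification.*

*Proof.* By Theorem 1, statement 1 implies the others. An obstruction of a linear specification is exhibited by computable arrays (Lemma 6), so Theorem 2(a) refutes statements 2–4. For finitary specifications, use Theorem 2(b). □

We call a linear specification *complete* if it satisfies these conditions.

For two independent commands the criterion has a simple form. Say that a relation $W$ *contains* $\rho\in\{=,\le,\ge,\ne\}$ if there are sequences of states with $(\sigma_t,\tau_u)\in W\Leftrightarrow t\mathrel\rho u$ for all $t,u\in\mathbb N$. Write $\rho\preceq\rho'$ if $t\mathrel\rho u$ implies $t\mathrel{\rho'}u$ whenever $t\ne u$. In this order, $=$ is least, $\ne$ is greatest, and $\le$ and $\ge$ are incomparable.

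**Corollary 1 (Two Independent Commands).** *A linear specification of two independent commands is incomplete if and only if $P$ contains some $\rho$ and $Q$ contains some $\rho'$ with $\rho\preceq\rho'$.*

*Proof.* The shapes are $<$, $=$ and $>$. Dropping the first entry of the appropriate column converts between the patterns $\{<\}$ and $\{<,=\}$, and likewise between $\{>\}$ and $\{>,=\}$. So every nonempty proper pattern corresponds to one of the four relations.

A parallel obstruction is a nonempty pattern of $P$ included in a proper pattern of $Q$. Such inclusions give exactly the pairs $\rho\preceq\rho'$ other than $(=,\ne)$. The graph $G(\alpha,\beta)$ has a cycle only for $\alpha=\beta=\delta$. So the only crossed pair is $S=T=\{\delta\}$, which gives $(=,\ne)$. □

From now on we write $x\langle i\rangle$ for $\sigma_i(0)$.

**Example 3.** The relation $x\langle1\rangle\le x\langle2\rangle$ contains $\le$. It contains neither $=$ nor $\ne$, because the sets $\{u : v\le u\}$ are nested. It does not contain $\ge$, which would require an infinite decreasing sequence of natural numbers. Symmetrically, $x\langle1\rangle\ge x\langle2\rangle$ contains only $\ge$. The same holds at any other address. So monotonicity is incomplete, and the reversed specification of Example 1 is complete. Its completeness for independent commands implies its completeness for a single command. □

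**Example 4.** Take $n$ independent commands and two partitions $\pi,\pi'$ of $[n]$. Let $P$ say that $x\langle i\rangle$ is constant on each block of $\pi$, and let $\overline Q$ say the same for $\pi'$. Let $\Gamma$ be the bipartite multigraph that, for each $i$, joins the $\pi$-block of $i$ to its $\pi'$-block. We show that the specification is complete exactly when $\Gamma$ is a forest.

The array of Example 2 exhibits in $P$ the shapes that are constant on the blocks of $\pi$, and in $\overline Q$ those constant on the blocks of $\pi'$. Each resulting $G(\alpha,\beta)$ is obtained from $\Gamma$ by identifying vertices. So a cycle in $\Gamma$ gives a crossed obstruction.

Conversely, let an array exhibit a nonempty pattern in $P$, and take two positions in one block of $\pi$. Either a shape of the pattern puts them in the same row, or their columns are eventually equal to the same constant at address $0$. In both cases the two columns agree at that address in all late rows. The pattern therefore contains every shape that is constant on the blocks of $\pi$. The same holds for $\overline Q$ and $\pi'$. So $\delta$ lies in both patterns, which excludes parallel obstructions. Moreover $\Gamma$ itself is one of the graphs $G(\alpha,\beta)$, which excludes crossed obstructions when $\Gamma$ is a forest. □

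### 7.2 Complexity

**Theorem 4 (Complexity).** *Deciding whether a linear specification is complete is $\Pi_2^p$-complete. For each fixed $n\ge2$ and fixed $\approx$, it is coNP-complete.*

*Proof. Upper bounds.* To certify incompleteness, guess two geometric arrays of polynomial size and the kind of obstruction. For a parallel obstruction, also guess a straight shape of each pattern. Check that the entries lie in $V$, and check Definition 5 by quantifying universally over shapes and pairs of shapes. By Lemma 6, each individual check takes polynomial time. So incompleteness is in $\Sigma^p_2$. For fixed $n$, the number of shapes is constant, and incompleteness is in NP.

*Lower bounds.* In both reductions, $Q$ is $x\langle1\rangle=x\langle2\rangle$. Call a tuple *diagonal* if all $x\langle i\rangle$ are equal. A box contained in $Q$ cannot contain diagonal tuples with two different common values. We read a memory cell as a Boolean by testing whether it is positive.

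For fixed $n$, let $\varphi$ be a propositional formula whose variables are read at addresses $1,2,\dots$ of $\sigma_1$. Put $P=Q\wedge\varphi$. If $\varphi$ is unsatisfiable, then $P$ is empty and the specification is complete. Otherwise, **skip** in every position is an instance whose outputs include diagonal tuples with every common value. This instance is not coverable.

For variable $n$, consider a formula $\exists\mathbf p\,\forall q_1\dots q_k.\ \varphi(\mathbf p,\mathbf q)$ with $k\ge1$. Use $n=2k+2$ independent commands. Read $\mathbf p$ at addresses $1,2,\dots$ of $\sigma_3$, and read $q_l$ as $x\langle2l+1\rangle=x\langle2l+2\rangle$. Let $P$ say that the tuple is diagonal or that $\varphi(\mathbf p,\mathbf q)$ is false. We show that the specification is incomplete exactly when the quantified formula is true.

Suppose that $\varphi(\mathbf p^*,\mathbf q)$ holds for all $\mathbf q$. Let $c_3$ diverge unless it reads $\mathbf p^*$, and let all commands otherwise do nothing. Then $P\cap D$ consists of diagonal tuples, and every common value occurs. This is an instance, and it is not coverable.

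Suppose instead that every $\mathbf p$ has a falsifying $\mathbf q$, and take any instance. There are two cases.

- Some tuple of $D$ falsifies $\varphi$. It stays in $P$ when its first two components are replaced by arbitrary members of $D_1$ and $D_2$. So all outputs of $c_1$ and $c_2$ agree at address $0$, and one box suffices.
- No tuple of $D$ falsifies $\varphi$. Then $P\cap D$ consists of the diagonal tuples of $D$. Two of them with the same $\mathbf p$ and different common values could be mixed, keeping the odd positions of the first, to obtain any $\mathbf q$. This is impossible, so only finitely many common values occur. For each value, the corresponding diagonal tuples of $D$ form a box, whose image is a box contained in $Q$.

In both cases the instance is coverable, so the specification is complete. □

## 8 Related Work

*Relational Property Verification.* The VCGen studied here is that of [6]. Its successor [7] adds relational procedure contracts and postconditions that mention the initial state, while its loop invariants remain unary. Both papers establish soundness.

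The closest earlier approach is quotient partitioning [1], which proves $k$-safety properties by partitioning the executions and establishing a non-relational property of each part. Theorem 3 concerns a related question: for which specifications do finitely many non-relational facts suffice for all programs? Completeness results for self-composition [3] and for relational Hoare logics [14] allow assertions that relate the executions, so they do not address it. We know of no earlier classification of this kind, even for two executions.

*Decomposability and Separability.* Covers by boxes are the basic objects of nondeterministic communication complexity [13], and the argument in Example 1 is a fooling-set argument. When $P=Q$, completeness says that $Q$ is a finite union of boxes. This is monadic decomposability [16], which is coNP-complete for quantifier-free linear integer arithmetic [12, 5]. Theorems 3 and 4 extend this from one relation to a pair of relations linked by an unknown program.

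For a single binary matrix, the unavoidable patterns $=$, $\le$ and $\ne$ are classical [9]. Separating two given relations by a finite union of products is closely tied to graph coloring, and separation of automatic relations by recognizable ones is undecidable [2]. Our problem differs in that it quantifies over all programs.

*Proof Techniques.* Lemma 3 is the standard ultrafilter proof of Ramsey's theorem. Using large girth to avoid all small cyclic configurations while keeping a large chromatic number goes back to [10], and is a familiar tool in constraint satisfaction [11]. The step specific to the present problem is the alternative in the proof of Theorem 1. Either two conflicting shapes can be amalgamated along a forest, or a hypergraph of large girth avoids every conflict.

## 9 Conclusion

For linear specifications, we have determined exactly when unary annotations and finite case splits suffice for all call-free programs. The answer is a finite list of pairs of patterns for each number of executions, and it can be decided from the specification alone. When an obstruction is present, some correct program needs more than finitely many unary Hoare triples, for example logical variables or relational invariants.

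Several questions remain open. The proof of Theorem 1 neither constructs the cases nor bounds their number, and we do not classify the specifications for which one bound works for all programs. The counterexamples of Theorem 2 may diverge, so that theorem does not settle the question for programs that always terminate. Finally, the results could be added to the Coq development of [6].
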